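\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\ee}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\title{Optimal Aliasing Exponents for First-Kind Fredholm Integral Equations with Equispaced and Quasi-Uniform Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider first-kind Fredholm equations with $n$ noisy point samples and a forward operator whose range lies in $H^m(0,1)$. The mean-square weak-norm estimate of Ling and Zhang for Tikhonov regularization stops at the level $n^{-m}$, however small the noise. We determine, up to logarithmic factors, how far this level can be lowered when the singular values satisfy $s_j\le Cj^{-p}$. For uniformly bounded singular functions and $p>2m$, the optimal exponent on equispaced grids is $2mp/(p+2m)$, which stays below $2m$. For each such operator, Tikhonov regularization attains it for most $n$. Conversely, we use Farey arcs to construct one operator for which no method does better for any $n$. A free shift of the grid raises the optimal exponent to $p/2$, and a free choice of quasi-uniform points raises it to $p$. We find the corresponding exponents for all $p\ge m$ and for singular functions of polynomial growth, with bounds that are uniform in the noise level. Without a condition on the singular functions, the exponent $m$ cannot be improved for any $p$ by any quasi-uniform choice of points.
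\end{abstract}

\section{Introduction}

The recovery of $x$ from the Fredholm equation
\begin{equation}\label{eq}
(Kx)(s)=\int_0^1k(s,t)\,x(t)\,\mathrm dt=y(s),\qquad s\in(0,1),
\end{equation}
with a square-integrable kernel is a basic ill-posed problem. When all of $y$ is observed, with deterministic errors or in white noise, the singular values of $K$ determine the attainable accuracy in the associated spectral norms \cite{EHN,BHMR,Cav}. When only point values are observed, a second source of error appears, because two solutions may produce the same samples. Estimates for point data go back to \cite{Wahba,NC}, and sampling inequalities in Sobolev spaces were applied to this aliasing error in \cite{KLW}.

Ling and Zhang \cite{LZ} recently studied the data $w_i=(Kx^\dagger)(\xi_i)+\varepsilon_i$, $1\le i\le n$, where the errors are independent and centered with variance at most $\sigma^2$. Their estimator $x_{n,\alpha}$ minimizes
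\[
|Kx-w|_n^2+\alpha\|x\|^2,\qquad (u,v)_n=\frac1n\sum_{i=1}^nu(\xi_i)v(\xi_i),\quad |u|_n^2=(u,u)_n,
\]
where $\|\cdot\|$ is the norm of $L^2(0,1)$. Let $(s_j;\phi_j,\psi_j)$ be the singular system, with $K\phi_j=s_j\psi_j$, and put
\[
\|v\|_{W^*}^2=\sum_js_j(v,\phi_j)^2,\qquad \eta=\sigma n^{-1/2}.
\]
For quasi-uniform points with mesh size $h$ and $R(K)\subset H^m(0,1)$, the proof of \cite[Theorem 3.8]{LZ} gives
\begin{equation}\label{LZ}
\E\|x_{n,\alpha}-x^\dagger\|_{W^*}^2\le C\alpha^{\frac12}\|x^\dagger\|^2+C\eta^2\alpha^{-\frac12-\frac1{2m}},\qquad \alpha\ge h^{2m}.
\end{equation}
The range condition plays two roles here. It yields the decay $s_j\le Cj^{-m}$, and it sets the threshold $h^{2m}$, which keeps the bound above a multiple of $n^{-m}$. The singular values may decay much faster than the range condition predicts. We ask how much of this decay the samples can use.

The answer is known for some other ways of sampling. If $s_j\le Cj^{-p}$, $\sigma=0$ and the points are unrestricted, the theorem of Dolbeault, Krieg and Ullrich \cite{DKU} gives a squared weak error $O(n^{-p})$. For independent random points, the admissible range of $\alpha$ is governed by an $L^\infty$ embedding index, as in Fischer and Steinwart \cite{FS}. For multivariate periodic functions, Byrenheid, K\"ammerer, Ullrich and Volkmer \cite{BKUV} showed that rank-1 lattices lose half of the optimal rate; this is the closest lower bound that we know. These results do not determine the rate of the equispaced grid on an interval, which turns out to depend on both $m$ and $p$.

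Our setting is as follows. Fix an integer $m\ge1$ and reals $p\ge m$ and $1\le\gamma\le\beta:=p/m$. We write $K\in\cK(m,p,\gamma)$ if the operator \eqref{eq} is bounded from $L^2(0,1)$ to $H^m(0,1)$ and
\begin{equation}\label{class}
s_j\le Cj^{-p},\qquad \sup_s\sum_{j\le X}\psi_j(s)^2\le CX^\gamma\quad(X\ge1).
\end{equation}
Uniformly bounded singular functions give $\gamma=1$. The value $\gamma=\beta$ is no restriction when $s_j\asymp j^{-p}$ (Remark \ref{rem:auto}). A design is a set $\Delta=\{\xi_1<\dots<\xi_n\}\subset[0,1]$ with $n\ge2$. It is \emph{quasi-uniform} if $\max_s\operatorname{dist}(s,\Delta)\le Bh_{\min}$, where $h_{\min}$ is its smallest gap and $B\ge4$ is fixed. In that case $h_{\min}\ge1/(2Bn)$. The shifted and the equispaced grids are
\[
\Delta_{n,\tau}=\{(i+\tau)/n:0\le i<n\}\quad(0\le\tau<1),\qquad \Delta_n=\Delta_{n,0}.
\]
Constants $C,c>0$ may depend on $K,m,p,\gamma,B$ and on an exceptional probability $\delta$. They do not depend on $n,\Delta,\sigma,\alpha$ or $x^\dagger$.

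We show that, for $\|x^\dagger\|\le1$ and $\eta\le1$, the best mean-square weak error that can be guaranteed for every operator in $\cK(m,p,\gamma)$ has the order $\eta^{2p/(2p+1)}+n^{-r}$, up to a power of $\log n$ in the second term. The exponent $r$ is given in the following table.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\hline
Design & Exponent & $\gamma=1$, $p>2m$\\
\hline
worst quasi-uniform design & $r_0=m$ & $m$\\
$\Delta_n$, best $n$ in a dyadic range & $r_1=\max\bigl\{m,\frac{2mp}{p+(1+\gamma)m}\bigr\}$ & $2mp/(p+2m)$\\
$\Delta_{n,\tau}$, best such $n$ and best $\tau$ & $r_2=\max\bigl\{m,\frac p{1+\gamma}\bigr\}$ & $p/2$\\
best quasi-uniform design & $r_3=p/\gamma$ & $p$\\
\hline
\end{tabular}
\end{center}
The rows differ only when the noise is small, since for fixed $\sigma>0$ the first term dominates. In detail, the contributions are these.
\begin{itemize}
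\item We construct a single operator for which the four lower bounds hold for every estimator and every $n$ (Theorem \ref{thm:lower}). The main tool is a piecewise linear map, defined on Farey arcs, that coarsens all equispaced grids at once.
\item We prove that the unmodified estimator $x_{n,\alpha}$, with an a priori parameter, attains these exponents for every operator in the class (Theorem \ref{thm:upper}). The last three are attained by most grid sizes, by most shifted grids of prime size, and by most jittered grids, respectively.
\item We deduce that, over this class, the exponent in the threshold $h^{2m}$ of \eqref{LZ} can be improved on most equispaced grids exactly when $p>(1+\gamma)m$. The threshold cannot be lowered beyond $h^{4m}$, even for exponentially decaying singular values and bounded singular functions (Example \ref{ex}).
\end{itemize}
The principal new result is the exponent $r_1$, with both of its bounds. The upper bound with $r_3$ adapts the random-design analysis of \cite{CDV,FS} to separated points. For $r_2$ we borrow the use of random primes from lattice rules \cite{KKNU,CGK}. Producing every aliasing frequency as a difference of two members of a small set is an idea found in \cite{BKUV}, and the duality argument in Lemma \ref{lem:quad} is modelled on the large sieve \cite{Mont}.

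Section 2 reduces the error estimate to two properties of the design. Section 3 verifies these properties and proves the upper bounds. Section 4 constructs the extremal operator. Section 5 contains an explicit example and some consequences.

\section{Variational estimate for the regularized solution}

Let $K\in\cK(m,p,\gamma)$. For $X\ge1$ put $a_j(X)=\min\{1,X^ps_j\}$. For every $x\in L^2(0,1)$,
\begin{equation}\label{expand}
Kx=\sum_jc_ja_j(X)\psi_j,\qquad c_j=\max\{s_j,X^{-p}\}(x,\phi_j),\qquad \sum_jc_j^2\le\|Kx\|^2+X^{-2p}\|x\|^2.
\end{equation}
The series converges in $H^m$, and hence uniformly.

\begin{definition}
A design \emph{resolves the level} $J\ge1$ with constant $C_0$ if
\begin{align}
\|Kx\|^2&\le C_0\bigl(|Kx|_n^2+J^{-2p}\|x\|^2\bigr)&&\text{for all }x\in L^2(0,1),\label{R1}\\
\sum_ja_j(X)^2|\psi_j|_n^2&\le C_0X&&\text{for }1\le X\le J.\label{R2}
\end{align}
\end{definition}

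For $A\ge1$, such a design also resolves the level $AJ$ with constant $A^{2p}C_0$. Constant factors in $J$ are therefore immaterial. The next lemma follows the energy argument of \cite{LZ}.

\begin{lemma}\label{lem:tik}
If the design resolves the level $J$ with constant $C_0$, then for $J^{-2p}\le\alpha\le1$,
\begin{equation}\label{tik}
\E\|x_{n,\alpha}-x^\dagger\|_{W^*}^2\le C\alpha^{\frac12}\|x^\dagger\|^2+C\eta^2\alpha^{-\frac12-\frac1{2p}},
\end{equation}
where $C$ depends only on $C_0$.
\end{lemma}

\begin{proof}
Let $v=x_{n,\alpha}-x^\dagger$, $X=\alpha^{-1/(2p)}$ and $S^2=\|Kv\|^2+\alpha\|v\|^2$. The normal equation, tested with $v$, gives
\[
|Kv|_n^2+\alpha\|v\|^2=(\varepsilon,Kv)_n-\alpha(x^\dagger,v).
\]
By \eqref{R1}, the left side is at least $S^2/(C_0+1)$. By \eqref{expand}, the right side is at most $(Z+\alpha^{1/2}\|x^\dagger\|)S$, where $Z^2=\sum_ja_j(X)^2(\varepsilon,\psi_j)_n^2$. Since $\E(\varepsilon,\psi_j)_n^2\le\eta^2|\psi_j|_n^2$, condition \eqref{R2} gives $\E Z^2\le C_0\eta^2X$. Thus $\E S^2\le C(\alpha\|x^\dagger\|^2+\eta^2X)$. Finally, $\|v\|_{W^*}^2\le\|Kv\|\,\|v\|\le\alpha^{-1/2}S^2$.
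\end{proof}

To verify the definition we use the $\ell^2$-valued function $\Phi(s)=(a_j(J)\psi_j(s))_j$. Euclidean, $\ell^2$ and Hilbert--Schmidt norms are all denoted by $|\cdot|$.

\begin{lemma}\label{lem:Phi}
Let $J\ge1$, $a_j=a_j(J)$ and $\omega_j=\min\{1,(J/j)^p\}$. Then
\begin{equation}\label{weights}
a_j\le C\omega_j,\qquad a_j\|\psi_j\|_{H^1}\le C\omega_j\max\{j,J\}^\beta,\qquad \sum_ja_j^2\le CJ.
\end{equation}
Moreover, for all $s$ and all $X\ge J$,
\begin{equation}\label{sup}
|\Phi(s)|^2\le CJ^\gamma,\qquad \sum_{j>X}a_j^2\psi_j(s)^2\le CJ^{2p}X^{\gamma-2p}.
\end{equation}
\end{lemma}

\begin{proof}
The first and third bounds in \eqref{weights} follow from \eqref{class}. Since $\|\psi_j\|=1$ and $\|\psi_j\|_{H^m}\le C/s_j$, interpolation gives $\|\psi_j\|_{H^1}\le Cs_j^{-1/m}$. As $a_j^{1/m}\le J^\beta s_j^{1/m}$, we obtain $a_j\|\psi_j\|_{H^1}\le CJ^\beta\omega_j^{1-1/m}$, which is the second bound. For \eqref{sup}, apply \eqref{class} on dyadic ranges of $j$ and use $\gamma<2p$.
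\end{proof}

For a continuous function $G$ with values in a Hilbert space, define the quadrature error
\[
R_\Delta G=\frac1n\sum_{i=1}^nG(\xi_i)-\int_0^1G(s)\,\mathrm ds.
\]

\begin{lemma}\label{lem:crit}
Suppose that $\|R_\Delta(\Phi\otimes\Phi)\|_\op\le\frac12$ and $\frac1n\sum_i|\Phi(\xi_i)|^2\le AJ$. Then $\Delta$ resolves the level $J$ with constant $C+A$.
\end{lemma}

\begin{proof}
With the coefficients of \eqref{expand} for $X=J$, we have $|Kx|_n^2-\|Kx\|^2=\langle R_\Delta(\Phi\otimes\Phi)c,c\rangle$. This gives \eqref{R1} with constant $2$. It also gives $|\psi_j|_n^2\le\frac32$ whenever $a_j(J)=1$, so these indices contribute at most $CX$ to \eqref{R2}. For the other indices $a_j(X)=(X/J)^pa_j(J)$, and they contribute at most $(X/J)^{2p}AJ\le AX$.
\end{proof}

\section{Convergence analysis on equispaced, shifted and jittered grids}

In this section we bound $R_\Delta(\Phi\otimes\Phi)$ on average over each family of designs and deduce the upper bounds.

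\subsection{Preliminaries}

For a quasi-uniform design with $n$ sufficiently large and for $y\in H^m(0,1)$,
\begin{equation}\label{sampling}
\|y\|^2\le C\bigl(|y|_n^2+n^{-2m}\|y\|_{H^m}^2\bigr),\qquad |y|_n^2\le C\bigl(\|y\|^2+n^{-1}\|y\|\,\|y'\|\bigr).
\end{equation}
The first inequality is due to Utreras \cite{Utr}; see \cite[(3.2)]{LZ}. For the second, sum $y(\xi_i)^2\le|I_i|^{-1}\int_{I_i}y^2+2\int_{I_i}|yy'|$ over nonoverlapping intervals $I_i\ni\xi_i$ of length $h_{\min}/2$.

We use the matrix Bernstein inequality \cite[Theorem 1.4]{Tropp} in the following form. If $Z_i$ are independent centered symmetric $q\times q$ matrices with $\|Z_i\|_\op\le\ell$ and $\|\sum_i\E Z_i^2\|_\op\le\ell$, then
\begin{equation}\label{bern}
\mathbb P\Bigl(\Bigl\|\sum_iZ_i\Bigr\|_\op\ge\tfrac18\Bigr)\le2q\exp(-c/\ell),
\end{equation}
with an absolute constant $c>0$.

Write $\ee(z)=\exp(2\pi\mathrm iz)$. Let $d(n)$ be the number of divisors of $n$. For an integer $Q\ge2$, let $\cP_Q$ be the set of primes in $[Q,2Q)$. We recall that $\sum_{n<2Q}d(n)\le CQ\log Q$ and $\#\cP_Q\ge cQ/\log Q$.

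\begin{lemma}\label{lem:quad}
Let $G\in H^1((0,1);\mathbb R^q)$ and $Y\ge2$. With absolute constants,
\begin{align}
\sum_{Q\le n<2Q}|R_{\Delta_n}G|&\le C\bigl(\|G\|\,\|G\|_{H^1}\log Q\bigr)^{1/2},\label{quad1}\\
\sum_{n\in\cP_Q}\int_0^1|R_{\Delta_{n,\tau}}G|^2\,\mathrm d\tau&\le C\,\frac{\log Y}{\log Q}\bigl(\|G\|^2+Y^{-1}\|G\|_{H^1}^2\bigr).\label{quad2}
\end{align}
\end{lemma}

\begin{proof}
The function $\frac12(G(s)+G(1-s))$ belongs to the periodic space $H^1$. Write its Fourier series as $\int_0^1G+\sum_{k\ge1}b_k\cos2\pi ks$. Then $\sum|b_k|^2\le2\|G\|^2$, $\sum k^2|b_k|^2\le\|G'\|^2$, and
\[
R_{\Delta_n}G=\sum_{k:\,n\mid k}b_k+\frac{G(0)-G(1)}{2n}.
\]
The boundary terms satisfy \eqref{quad1} because $\|G\|_\infty^2\le C\|G\|\,\|G\|_{H^1}$.

Let $n,n'$ range over $[Q,2Q)$. At most $2X\gcd(n,n')/Q^2$ positive integers $k<2X$ are divisible by both. Also $\sum_{n'}\gcd(n,n')\le\sum_{g\mid n}g\cdot2Q/g=2Qd(n)$. For real numbers $z_n$, the inequality $2|z_nz_{n'}|\le z_n^2+z_{n'}^2$ therefore gives
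\[
\sum_{X\le k<2X}\Bigl(\sum_{n:\,n\mid k}z_n\Bigr)^2\le\frac{2X}{Q^2}\sum_{n,n'}|z_nz_{n'}|\gcd(n,n')\le\frac{4X}Q\sum_nd(n)z_n^2.
\]
The dual inequality, applied in each coordinate, yields
\[
\sum_n\frac1{d(n)}\Bigl|\sum_{\substack{X\le k<2X\\ n\mid k}}b_k\Bigr|^2\le\frac{4X}Q\sum_{X\le k<2X}|b_k|^2\le\frac CQ\min\{X\|G\|^2,X^{-1}\|G'\|^2\}.
\]
Summing the square roots over $X=1,2,4,\dots$ gives
\[
\sum_n\frac1{d(n)}\Bigl|\sum_{k:\,n\mid k}b_k\Bigr|^2\le\frac CQ\|G\|\,\|G'\|.
\]
Now \eqref{quad1} follows from the Cauchy--Schwarz inequality and the bound for $\sum d(n)$.

Next let $\widehat G(k)=\int_0^1G(s)\ee(-ks)\,\mathrm ds$. Parseval's identity in $\tau$ gives
\[
\int_0^1|R_{\Delta_{n,\tau}}G|^2\,\mathrm d\tau=\sum_{l\ne0}|\widehat G(ln)|^2.
\]
An integer $k\ne0$ has at most $\log|k|/\log Q$ divisors in $\cP_Q$. Hence the left side of \eqref{quad2} is at most $(\log Q)^{-1}\sum_{k\ne0}|\widehat G(k)|^2\log|k|$. Use Parseval's identity for $|k|\le Y$. For $|k|>Y$, use the bound $|\widehat G(k)|\le\|G'\|/(\pi|k|)$, obtained by integration by parts.
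\end{proof}

We also need a random design that is always quasi-uniform. Let $\rho_i$ be fair bits in $\{0,1\}$ and let $z_i$ be uniform on $[0,1]$, all independent. The \emph{jittered grid} is
\begin{equation}\label{jitter}
\xi_i=\frac1n\Bigl(i-1+\frac{\rho_i}2+\frac{\rho_{i+1}}4+\frac{z_i}4\Bigr),\qquad1\le i\le n.
\end{equation}
Each $\xi_i$ is uniform on $[(i-1)/n,i/n]$, and $\xi_{i+1}-\xi_i\ge1/(4n)$. The points with even index are independent, and so are those with odd index.

\subsection{Convergence rates}

Random designs are drawn first and then held fixed, so the expectation in \eqref{tik} refers only to the noise.

\begin{theorem}\label{thm:upper}
Let $K\in\cK(m,p,\gamma)$ and $0<\delta<1$, and let $n$ and $Q$ be sufficiently large. In each of the following cases, \eqref{tik} holds for all $x^\dagger$, all $\sigma\ge0$ and all $\alpha\in[\lambda_n^2,1]$.
\begin{enumerate}
\item[(0)] For every quasi-uniform design, with $\lambda_n=n^{-r_0}$.
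\item[(1)] For $\Delta_n$ and all but $\delta Q$ of the integers $n\in[Q,2Q)$, with $\lambda_n=(\sqrt{\log n}/n)^{r_1}$.
\item[(2)] For $\Delta_{n,\tau}$, with probability at least $1-\delta$ when $(n,\tau)$ is uniform on $\cP_Q\times[0,1)$, with $\lambda_n=((\log n)/n)^{r_2}$.
\item[(3)] For the design \eqref{jitter}, with probability at least $1-\delta$, with $\lambda_n=((\log n)/n)^{r_3}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:tik}, it suffices to resolve a level $J\ge c\lambda_n^{-1/p}$. We proceed in four steps.

\textbf{Step 1}: Case (0). Take $J=n^{1/\beta}$. The first inequality in \eqref{sampling} gives \eqref{R1}. If $p>1$, then $2p-\beta>1$. The second inequality in \eqref{sampling} and \eqref{weights} then give, for $X\le J$,
\[
\sum_ja_j(X)^2|\psi_j|_n^2\le C\sum_j\min\{1,(X/j)^{2p}\}\Bigl(1+\frac{\max\{j,X\}^\beta}n\Bigr)\le CX\Bigl(1+\frac{X^\beta}n\Bigr)\le CX.
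\]
If $p=1$, then $\gamma=1$, and \eqref{R2} follows from \eqref{sup}.

When $\beta\le1+\gamma$ we have $r_1=r_2=m$, so (1) and (2) follow from (0). In the next two steps we assume $\beta>1+\gamma$. Then $2p\ge2\beta>1+\gamma+\beta$.

\textbf{Step 2}: Case (1). Put $\mathcal B(u,v)=(u\otimes v,\langle u,v\rangle)$ and $G=\mathcal B(\Phi,\Phi)$. Since $\int_0^1|\Phi|^2\le CJ$, Lemma \ref{lem:crit} applies as soon as $|R_\Delta G|\le\frac12$.

For $l\ge0$ let $X_l=2^lJ$, and let $\Phi_l$ be the truncation of $\Phi$ to the coordinates $j\le X_l$. Put $\Phi_{-1}=0$ and $\Psi_l=\Phi_l-\Phi_{l-1}$. By \eqref{sup}, we have the uniformly convergent expansion
\[
G=\sum_{l\ge0}G_l,\qquad G_l=\mathcal B(\Psi_l,\Phi_l)+\mathcal B(\Phi_{l-1},\Psi_l).
\]
By \eqref{class} and \eqref{weights},
\[
\|\Phi_l\|_\infty\le CX_l^{\gamma/2},\qquad\|\Phi_l\|\le CX_l^{1/2},\qquad\|\Phi_l\|_{H^1}\le CX_l^{1/2+\beta},
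\]
and $\Psi_l$ satisfies the same bounds with an extra factor $2^{-lp}$. The product rule gives
\begin{equation}\label{Gl}
\|G_l\|\le C2^{-lp}X_l^{(1+\gamma)/2},\qquad\|G_l\|_{H^1}\le C2^{-lp}X_l^{(1+\gamma)/2+\beta}.
\end{equation}
Applying \eqref{quad1} to each $G_l$, we obtain
\[
\frac1Q\sum_{Q\le n<2Q}|R_{\Delta_n}G|\le C\frac{\sqrt{\log Q}}Q\sum_{l\ge0}2^{-lp}X_l^{(1+\gamma+\beta)/2}\le C\frac{\sqrt{\log Q}}QJ^{(1+\gamma+\beta)/2}.
\]
Here $(1+\gamma+\beta)/2=p/r_1$. Choose $J$ so that the right side equals $\delta/2$. Markov's inequality proves (1).

\textbf{Step 3}: Case (2). Let $2\le J\le Q$. Apply \eqref{quad2} to $G_l$ with $Y=X_l^{2\beta}$. By \eqref{Gl} and the triangle inequality,
\[
\Bigl(\sum_{n\in\cP_Q}\int_0^1|R_{\Delta_{n,\tau}}G|^2\,\mathrm d\tau\Bigr)^{1/2}\le C\sum_{l\ge0}(1+l)^{1/2}2^{-lp}X_l^{(1+\gamma)/2}\le CJ^{(1+\gamma)/2}.
\]
Hence $|R_{\Delta_{n,\tau}}G|>\frac12$ with probability at most $CJ^{1+\gamma}(\log Q)/Q$. Choose $J$ so that this bound equals $\delta$.

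\textbf{Step 4}: Case (3). Let $J^\gamma=c_1n/\log n$ with a small constant $c_1$, and let $\widetilde\Phi$ be the truncation of $\Phi$ to $j\le n^4$. Since $p-\gamma/2\ge\frac12$, \eqref{sup} gives
\[
|\Phi\otimes\Phi-\widetilde\Phi\otimes\widetilde\Phi|\le CJ^\gamma(J/n^4)^{p-\gamma/2}\le Cn^{-1/2}.
\]
Put $M_i=n^{-1}\widetilde\Phi(\xi_i)\otimes\widetilde\Phi(\xi_i)$ and $Z_i=M_i-\E M_i$. Then $\sum_i\E M_i=\int_0^1\widetilde\Phi\otimes\widetilde\Phi\preceq I$, so $\sum_iZ_i=R_\Delta(\widetilde\Phi\otimes\widetilde\Phi)$. With $\ell=CJ^\gamma/n$ we have $\|Z_i\|_\op\le\ell$ and $\E Z_i^2\preceq\ell\,\E M_i$. Apply \eqref{bern} to the even and to the odd indices. If $c_1$ is small and $n$ is large, then $\|R_\Delta(\Phi\otimes\Phi)\|_\op\le\frac12$ outside an event of probability $\delta/2$. By Markov's inequality, $\frac1n\sum_i|\Phi(\xi_i)|^2\le CJ/\delta$ outside another such event. Lemma \ref{lem:crit} completes the proof.
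\end{proof}

\begin{cor}\label{cor:upper}
In each case of Theorem \ref{thm:upper}, if $\eta\le1$ and $\alpha=\max\{\eta^{4p/(2p+1)},\lambda_n^2\}$, then
\[
\sup_{\|x^\dagger\|\le1}\E\|x_{n,\alpha}-x^\dagger\|_{W^*}^2\le C\bigl(\eta^{\frac{2p}{2p+1}}+\lambda_n\bigr).
\]
\end{cor}

\begin{proof}
Insert $\eta^2\le\alpha^{1+1/(2p)}$ into \eqref{tik}.
\end{proof}

\section{Lower bounds for arbitrary reconstruction methods}

We now take independent $N(0,\sigma^2)$ errors, allowing $\sigma=0$, and study the minimax risk
\[
\cR(K,\Delta,\sigma)=\inf_{\widehat x}\ \sup_{x^\dagger\in N(K)^\perp,\ \|x^\dagger\|\le1}\E\|\widehat x-x^\dagger\|_{W^*}^2.
\]
The infimum is over all measurable functions of the data.

\subsection{Preliminaries}

If $0\ne x\in N(K)^\perp$ and $Kx$ vanishes on $\Delta$, then $\pm x/\|x\|$ produce the same data. The parallelogram law gives
\begin{equation}\label{twopoint}
\cR(K,\Delta,\sigma)\ge\|x\|_{W^*}^2/\|x\|^2.
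\end{equation}
We also use Assouad's lemma \cite[Theorem 2.12]{Tsy}. Suppose that probability laws are indexed by $\{-1,1\}^q$, and that laws whose indices differ in one place have Kullback--Leibler divergence at most $A$. Then, for every estimator of the index, there is an index at which the expected number of wrong signs is at least $q\exp(-A)/4$.

The next lemma is the source of the exponent $r_1$. It converts a function that vanishes on a grid of spacing $L/n$ into one that vanishes on $\Delta_n$, by a map that does not depend on $n$.

\begin{lemma}\label{lem:fold}
Let $V\ge1$ be an integer and $L\ge2V$. Let $u/v$ run over the reduced fractions in $[0,1)$ with $v\le V$. For $g\in C_c^\infty(0,2)$, extended by zero, put
\[
(Ug)(s)=\mu^{-1/2}\sum_{u/v}g\bigl(L(vs-u)\bigr),\qquad\mu=\sum_{u/v}\frac1{Lv}.
\]
Then $cV/L\le\mu\le V/L$, $Ug\in C_c^\infty(0,1)$, $\|Ug\|=\|g\|_{L^2(0,2)}$ and $\|Ug\|_\infty=\mu^{-1/2}\|g\|_\infty$. If $g$ vanishes on $(L/n)\Z$, then $Ug$ vanishes on $\Delta_n$. If $V=1$ and $g$ vanishes on $(L/n)(\Z+\tau)$, then $Ug$ vanishes on $\Delta_{n,\tau}$.
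\end{lemma}

\begin{proof}
The term with index $u/v$ is supported in $(u/v,\,u/v+2/(Lv))$. Every larger fraction with denominator at most $V$, including $1$, is at distance at least $1/(vV)\ge2/(Lv)$ from $u/v$. The supports are therefore disjoint subsets of $(0,1)$, and the norm identities follow. With Euler's function $\varphi$, we have $\mu=L^{-1}\sum_{v\le V}\varphi(v)/v$. The bounds for $\mu$ follow from $\varphi(v)\le v$ and $\sum_{v\le V}\varphi(v)\ge cV^2$. At $s=i/n$,
\[
L(vs-u)=\frac Ln(vi-un)\in\frac Ln\Z.
\]
For $V=1$ we simply have $(Ug)(s)=L^{1/2}g(Ls)$.
\end{proof}

\begin{lemma}\label{lem:interp}
Let $N\ge4$ be even, and let points $\xi_i$ have mutual distances at least $3/N$ modulo $1$. Any complex values $z_i$ at these points are interpolated by a trigonometric polynomial $P$ with frequencies in $(N,2N]$ that depends linearly on $z$ and satisfies $\|P\|_\infty\le N\max_i|z_i|$.
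\end{lemma}

\begin{proof}
The function $\Lambda(s)=\ee(Ns)\bigl(\frac2N\sum_{k=1}^{N/2}\ee(ks)\bigr)^2$ has frequencies in $(N,2N]$. It satisfies $\Lambda(0)=1$ and $|\Lambda(s)|\le\min\{1,(N\operatorname{dist}(s,\Z))^{-2}\}$. The absolute off-diagonal row sums of the matrix $(\Lambda(\xi_i-\xi_k))$ are thus at most $2\sum_{l\ge1}(3l)^{-2}<\frac12$. Hence there is a unique interpolant $P=\sum_kb_k\Lambda(\cdot-\xi_k)$, and $|b_k|\le2\max_i|z_i|$. There are at most $N/3$ points, which gives the bound.
\end{proof}

\subsection{Construction of the extremal operator}

We first work at one scale. Fix $\kappa\ge0$ and $1\le\vartheta\le2$. For a positive integer $J$ put
\begin{equation}\label{par}
V=\lceil J^\kappa\rceil,\qquad L=2VJ^{\gamma-1},\qquad D=J^\vartheta,\qquad Q=LD,\qquad N=2\lceil4QV\rceil.
\end{equation}
Here $L,D,Q$ need not be integers. We write $O(J^{-\infty})$ for a quantity bounded by $C_AJ^{-A}$ for every $A$, uniformly in the design. Multiplication by any of the parameters \eqref{par} preserves this property.

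\begin{lemma}\label{lem:block}
For all sufficiently large $J$ there are orthonormal complex trigonometric polynomials $F_1,\dots,F_M$ of degree at most $N$, with $4J+2\le M\le7J$ and $\|F_i\|_\infty^2\le CJ^{\gamma-1}$, that have the following property. Suppose that
\begin{enumerate}
\item[(a)] $\Delta=\Delta_n$ with $n\le Q$; or
\item[(b)] $\kappa=0$ and $\Delta=\Delta_{n,\tau}$ with $n\le Q$; or
\item[(c)] $\kappa=0$ and $\Delta$ is quasi-uniform with $n\le J^\gamma/B$.
\end{enumerate}
Then there are $F\in\operatorname{span}\{F_i\}$ with $\|F\|=1$, and a trigonometric polynomial $P$ with frequencies in $(N,2N]$ and $\|P\|_\infty=O(J^{-\infty})$, such that $F-P$ vanishes on $\Delta$.
\end{lemma}

\begin{proof}
\textbf{Step 1}: A system on $(0,2)$. Fix a real $\zeta\in C_c^\infty(0,2)$ with $\sum_{k\in\Z}\zeta(t+k)^2=1$ and $\zeta=1$ on $[\frac34,\frac54]$. Then $\zeta$ vanishes on all other integer translates of that interval. Fix also a real $\chi\in C_c^\infty(\frac34,\frac54)$ with $\int\chi^2=1$. Let $g_1,\dots,g_M$ be the functions
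\[
\zeta(t)\ee(bt)\quad(|b|\le2J),\qquad\chi(t)\ee(qJt)\quad(3\le q\le3+D/J),
\]
where $b$ and $q$ are integers. Since $J\le D\le J^2$, the bounds for $M$ hold. The first family is orthonormal, and each member of the second has norm $1$. Every remaining inner product is a value of the Fourier transform of $\chi$ or $\chi^2$ at a frequency of modulus at least $J$. The Gram matrix is therefore $I+O(J^{-\infty})$.

\textbf{Step 2}: Transfer to $(0,1)$. Write $g_i(t)=\omega(t)\ee(ft)$, where $\omega\in\{\zeta,\chi\}$ and $|f|\le4D$. The Fourier coefficients of $Ug_i$ are
\[
\widehat{Ug_i}(k)=\mu^{-1/2}\sum_{u/v}\frac{\ee(-ku/v)}{Lv}\,\widehat\omega\Bigl(\frac k{Lv}-f\Bigr).
\]
If $|k|>N\ge8DLV$, the argument of $\widehat\omega$ has modulus at least $|k|/(2LV)$. Hence, for every $A\ge2$,
\[
\sum_{|k|>N}|\widehat{Ug_i}(k)|\le C_A\sum_{k>N}(LV/k)^A\le C_AND^{-A}.
\]
Thus the Fourier partial sum $F_i^0$ of degree $N$ differs from $Ug_i$ by $O(J^{-\infty})$ uniformly. Since $U$ is an isometry, the matrix $\Gamma=((F_i^0,F_k^0))_{i,k}$ is $I+O(J^{-\infty})$. The functions $F_i=\sum_k(\Gamma^{-1/2})_{ik}F_k^0$ are orthonormal, and
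\begin{equation}\label{close}
\|F_i-Ug_i\|_\infty=O(J^{-\infty}).
\end{equation}
In particular $\|F_i\|_\infty^2\le CL/V\le CJ^{\gamma-1}$.

\textbf{Step 3}: Cases (a) and (b). Put $\tau=0$ in case (a). Since $\nu=n/L\le D$, some positive integer $l$ satisfies $3J\le l\nu\le3J+D$. Write $l\nu=qJ+\theta$ with $q$ an integer and $0\le\theta<J$, so that $3\le q\le3+D/J$. The function
\[
g(t)=\chi(t)\ee(qJt)-\ee(l\tau)\chi(t)\ee(-\theta t)=\chi(t)\ee(-\theta t)\bigl(\ee(l\nu t)-\ee(l\tau)\bigr)
\]
vanishes on $\nu^{-1}(\Z+\tau)$. By Lemma \ref{lem:fold}, $Ug$ vanishes on $\Delta$. Expanding the $1$-periodization of $\chi(t)\ee(-\theta t)$ and multiplying by $\zeta$, we find
\[
\chi(t)\ee(-\theta t)=\sum_{b\in\Z}\widehat\chi(b+\theta)\,\zeta(t)\ee(bt).
\]
For $|b|>2J$ we have $|b+\theta|\ge|b|/2$, so these terms sum to $O(J^{-\infty})$ uniformly. Hence $g=\sum_ic_ig_i+O(J^{-\infty})$ with $1\le|c|^2\le2$. By \eqref{close}, the function $F=|c|^{-1}\sum_ic_iF_i$ is $O(J^{-\infty})$ on $\Delta$. The points of $\Delta$ have distances at least $1/Q\ge8/N$ modulo $1$, so Lemma \ref{lem:interp} supplies $P$.

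\textbf{Step 4}: Case (c). Now $V=1$, and all $Ug_i$ are supported in $(0,2/L)$. Since $h_{\min}\ge1/(2Bn)\ge1/(JL)$, this interval contains at most $2J+1$ points of $\Delta$. The vectors $c$ for which $\sum_ic_iUg_i$ vanishes on $\Delta$ therefore form a space of dimension at least $2$. For unit vectors in this space, $F=\sum_ic_iF_i$ is $O(J^{-\infty})$ on $\Delta$. The points $\xi_1,\dots,\xi_{n-1}$ have distances at least $h_{\min}\ge1/Q\ge8/N$ modulo $1$. Let $P$ interpolate $F$ at these points as in Lemma \ref{lem:interp}. The value $(F-P)(\xi_n)$ is linear in $c$, so it vanishes for some unit vector in the space.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:lower}
Let $m\ge1$ be an integer, $p\ge m$ and $1\le\gamma\le p/m$. There is an operator $K_*\in\cK(m,p,\gamma)$, with $s_j=j^{-p}$ and $\|\psi_j\|_\infty^2\le Cj^{\gamma-1}$, such that for all $n\ge2$ and $0\le\eta\le1$,
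\begin{equation}\label{lower}
\cR(K_*,\Delta,\sigma)\ge c\bigl(\eta^{\frac{2p}{2p+1}}+n^{-r}\bigr)
\end{equation}
in each of the following cases.
\begin{enumerate}
\item[(0)] $r=r_0$, for some quasi-uniform design of $n$ points, which is $\Delta_n$ for infinitely many $n$.
\item[(1)] $r=r_1$, for $\Delta=\Delta_n$.
\item[(2)] $r=r_2$, for $\Delta=\Delta_{n,\tau}$ and every $\tau$.
\item[(3)] $r=r_3$, for every quasi-uniform design of $n$ points.
\end{enumerate}
The operator can be chosen to be injective or, alternatively, symmetric and positive semidefinite.
\end{theorem}

\begin{proof}
\textbf{Step 1}: The singular functions. Put $\vartheta=\min\{2,\beta+1-\gamma\}\in[1,2]$. For each scale $J=2^k$ with $k\ge k_0$, where $k_0$ is large, we form three orthonormal blocks and give each function a label.
\begin{itemize}
\item Block 0 consists of $1$ and $\ee(\lceil J^\beta\rceil s)$, with label $J$.
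\item Block 1 uses Lemma \ref{lem:block} with $\kappa=\frac12\max\{0,\beta-1-\gamma\}$. It consists of the $F_i$, with label $J$, and of the exponentials $\ee(ls)$, $N<l\le2N$, with label $N$.
\item Block 2 is defined in the same way with $\kappa=0$.
\end{itemize}
By \eqref{par}, $Q\asymp J^{\kappa+\gamma-1+\vartheta}$ and $N\asymp J^{2\kappa+\gamma-1+\vartheta}$. If $\beta\le1+\gamma$, both exponents equal $\beta$ in both blocks. Otherwise they are $(1+\gamma+\beta)/2$ and $\beta$ in block 1, and both equal $1+\gamma$ in block 2. In all cases,
\begin{equation}\label{sizes}
Q\asymp J^{p/r_i}\quad\text{in block }i\in\{1,2\},\qquad J\le N\le CJ^\beta.
\end{equation}

Multiply each block by one exponential of integer frequency, so that the blocks occupy consecutive disjoint intervals of positive frequencies, in the order of their scales. The frequencies at scale $J$ are still at most $CJ^\beta$. Replace each resulting function $f$ by $\sqrt2\operatorname{Re}f$ and $\sqrt2\operatorname{Im}f$, keeping its label. Since all frequencies were positive, this gives a real orthonormal system. Enumerate it as $\psi_1,\psi_2,\dots$ by nondecreasing label.

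Both $J$ and $N$ are comparable to increasing geometric sequences in $k$. So for $X\ge2^{k_0}$, the number of functions with label at most $X$ lies between $cX$ and $CX$. The label of $\psi_j$ is therefore comparable to $j$. Lemma \ref{lem:block} now gives $\|\psi_j\|_\infty^2\le Cj^{\gamma-1}$.

\textbf{Step 2}: The operator. For any orthonormal system $(\phi_j)$, let $K_*$ have the square-integrable kernel
\[
k(s,t)=\sum_jj^{-p}\psi_j(s)\phi_j(t).
\]
The choice $\phi_j(t)=\sqrt2\sin\pi jt$ makes $K_*$ injective, and $\phi_j=\psi_j$ makes it symmetric and positive semidefinite. Both conditions in \eqref{class} hold. Let $x_J$ be the projection of $x$ onto those $\phi_j$ for which $\psi_j$ belongs to scale $J$. All labels at this scale are at least $J$, so $\|K_*x_J\|\le CJ^{-p}\|x_J\|$. The functions $K_*x_J$ have disjoint sets of frequencies, of modulus at most $CJ^\beta$. Hence
\[
\|K_*x\|_{H^m}^2\le C\sum_JJ^{2\beta m}J^{-2p}\|x_J\|^2\le C\|x\|^2,
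\]
and $K_*\in\cK(m,p,\gamma)$.

\textbf{Step 3}: The term $n^{-r}$. In case (1), use block 1 and Lemma \ref{lem:block}(a). In cases (2) and (3), use block 2 and parts (b) and (c), respectively. Choose the smallest scale at which the lemma applies to $\Delta$. By \eqref{sizes} and $\gamma=p/r_3$, this scale satisfies $J\le Cn^{r/p}$.

Multiply $F-P$ by the exponential assigned to its block, and take $\sqrt2$ times the real part. The result is a function $y=y_1+y_2$ that vanishes on $\Delta$. Here $y_1$ has norm $1$ and is a combination of $\psi_j$ with $j\asymp J$. The function $y_2$ has norm $O(J^{-\infty})$ and is a combination of other $\psi_j$ with $j\le CJ^\beta$. Thus $x=\sum_jj^p(y,\psi_j)\phi_j$ satisfies
\[
K_*x=y,\qquad\|x\|^2\le CJ^{2p},\qquad\|x\|_{W^*}^2\ge cJ^p.
\]
By \eqref{twopoint}, the risk is at least $cJ^{-p}\ge cn^{-r}$.

In case (0), choose the smallest scale with $T=\lceil J^\beta\rceil\ge2n$, and round each point of $\Delta_n$ down to $T^{-1}\Z$. The resulting design has gaps at least $1/(2n)$ and lies within $3/(2n)$ of every point of $[0,1]$, so it is quasi-uniform. The preceding argument applies to block 0 with $F=(1-\ee(Ts))/\sqrt2$ and $P=0$. If $n=\lceil J^\beta\rceil$ for some scale $J$, we may instead use that scale and $\Delta_n$ itself.

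\textbf{Step 4}: The noise term. Let $\eta>0$, and choose the smallest scale at which block 2 has $N\ge\eta^{-2/(2p+1)}$. Then $N\asymp\eta^{-2/(2p+1)}$. The exponentials of this block give a set $S$ of $2N$ indices with $j\asymp N$ and $|\psi_j|\le\sqrt2$. Consider the unit vectors $(2N)^{-1/2}\sum_{j\in S}\pm\phi_j$. On any design, two of them that differ only in the $j$th sign give data laws with Kullback--Leibler divergence
\[
\frac{s_j^2|\psi_j|_n^2}{N\eta^2}\le C\eta^{-2}N^{-2p-1}\le C.
\]
Each wrong sign of $(\widehat x,\phi_j)$ contributes at least $s_j/(2N)$ to the loss. Assouad's lemma gives $\cR(K_*,\Delta,\sigma)\ge cN^{-p}\ge c\eta^{2p/(2p+1)}$. Together with Step 3, this proves \eqref{lower}.
\end{proof}

\begin{cor}\label{cor:range}
Suppose that \eqref{LZ} or \eqref{tik} holds for $K_*$ on $\Delta_n$ at some $\alpha>0$, for $\sigma=0$ and all $x^\dagger$, with a constant $C_1$. Then $\alpha\ge cC_1^{-2}n^{-2r_1}$. Consequently, the exponent $2m$ in the condition $\alpha\ge h^{2m}$ can be increased, for every operator in $\cK(m,p,\gamma)$ and most equispaced grids, if and only if $p>(1+\gamma)m$.
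\end{cor}

\begin{proof}
Theorem \ref{thm:lower}(1) gives $C_1\alpha^{1/2}\ge cn^{-r_1}$. Conversely, \eqref{tik} implies the inequality in \eqref{LZ} for $\alpha\le1$, so Theorem \ref{thm:upper}(1) allows every exponent below $2r_1$. Finally, $r_1>m$ exactly when $p>(1+\gamma)m$.
\end{proof}

\section{An example and discussions}

As $p\to\infty$ with $\gamma$ fixed, $r_1$ increases to $2m$, whereas $r_2$ and $r_3$ tend to infinity. A short construction realizes the limiting case.

\begin{example}\label{ex}
We construct a symmetric operator with range in $H^m$, singular values $4^{-km}$ and uniformly bounded singular functions such that
\begin{equation}\label{ceiling}
\cR(K,\Delta_n,\sigma)\ge(2n)^{-2m}\qquad\text{for all }n\ge2,\ \sigma\ge0.
\end{equation}
Fix $0\ne\omega\in C_c^\infty(0,1)$. For $k\ge1$, divide $(0,1)$ into $4^{k+1}$ equal open cells. At least $3\cdot4^k$ of them contain no fraction with denominator at most $2^k$. Consider the sums $\sum_ic_i\,\omega(4^{k+1}s-i)$ over these cells, with $|c_i|\le1$, that are orthogonal to $\psi_1,\dots,\psi_{k-1}$. At an extreme point of this polytope of coefficients, all but at most $k-1$ of the $c_i$ equal $\pm1$. The corresponding sum has squared norm at least $\frac12\|\omega\|^2$. Normalize it to obtain $\psi_k$. These functions are orthonormal and uniformly bounded.

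The function $g_k=4^{-km}\psi_k^{(m)}$ is uniformly bounded, has Lipschitz constant at most $C4^k$, and has mean zero on each cell of generation $k$. Hence $|(g_j,g_k)|\le C4^{-|j-k|}$. By Schur's test, $K=\sum_k4^{-km}\psi_k\otimes\psi_k$ is bounded from $L^2$ to $H^m$. For the smallest $k$ with $2^k\ge n$, the function $K\psi_k$ vanishes on $\Delta_n$. So \eqref{twopoint} gives \eqref{ceiling}.

This operator belongs to $\cK(m,p,1)$ for every $p\ge m$. By Corollary \ref{cor:upper}, its noise-free risk is $O(n^{-r})$ on most equispaced grids for each $r<2m$. On most shifted grids of prime size it is $O(n^{-r})$ for each $r>0$.
\end{example}

\begin{rem}\label{rem:auto}
Suppose only that $K:L^2\to H^m$ is bounded and $s_j\asymp j^{-p}$. Every $f\in\operatorname{span}\{\psi_j:j\le X\}$ satisfies $\|f\|_{H^m}\le CX^p\|f\|$, and so $\|f\|_\infty^2\le C\|f\|\,\|f\|_{H^1}\le CX^\beta\|f\|^2$. Taking $f=\sum_{j\le X}\psi_j(s)\psi_j$ proves \eqref{class} with $\gamma=\beta$. For this value all four exponents equal $m$. By Theorem \ref{thm:lower}(3), singular value decay alone therefore guarantees no improvement of the level $n^{-m}$ on any quasi-uniform design, although unrestricted points attain $n^{-p}$ \cite{DKU}.
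\end{rem}

\begin{rem}
For $p>2m$, no periodic convolution can replace $K_*$ in case (1). For such an operator $\gamma=1$, condition \eqref{R2} follows from \eqref{sup}, and condition \eqref{R1} on $\Delta_{n,\tau}$ does not depend on $\tau$. Step 3 of the proof of Theorem \ref{thm:upper} then gives the exponent $p/2>r_1$ on most unshifted grids of prime size.
\end{rem}

\begin{rem}
The exponent $r_1$ reflects a finite-dimensional fact. For $\gamma=1$ and $\vartheta=2$, the parameters \eqref{par} satisfy $Q\asymp J\sqrt N$. Lemma \ref{lem:block} then gives a space of trigonometric polynomials of degree at most $N$ and dimension comparable to $J$, with a uniformly bounded orthonormal basis, such that for each $n\le Q$ some unit vector is $O(J^{-\infty})$ on $\Delta_n$. Conversely, for any space with such a basis, the matrix function $G=(F_i\overline{F_k})_{i,k}$ satisfies $\|G\|\le CJ$ and $\|G\|_{H^1}\le CJN$. By \eqref{quad1}, some equispaced grid with $O(J\sqrt{N\log N})$ points reproduces the squared $L^2$ norm on that space within a factor $2$. With freely chosen points, $O(J)$ suffice for a constant factor \cite{LT}.
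\end{rem}

Corollary \ref{cor:upper} and Theorem \ref{thm:lower} match up to constants whenever the exponent is $m$, since case (0) of the upper bound then applies. Otherwise they differ by a power of $\log n$, and we do not know whether that factor is needed. The parameter in Corollary \ref{cor:upper} uses $p$, $\sigma$ and a bound for $\|x^\dagger\|$; we have not analyzed its data-driven selection.

\end{document}
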